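# How Much Anisotropy Can Gibbsian Polar Slice Sampling Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar slice sampling (PSS) and its Gibbsian version (GPSS) are known to be fast for rotationally invariant targets. We ask how slow they can become when the target is stretched by an arbitrary linear map. For PSS and for GPSS with exact direction update, the slowdown is bounded in terms of the dimension alone. Over all mean-zero log-concave targets on $\mathbb R^d$, their worst-case spectral gaps have exact orders $d^{-2}$ and $d^{-5/2}\log d$. We also find the exact orders for classes of heavy-tailed targets. For centrally symmetric targets, GPSS with great-circle updates tolerates one arbitrarily long axis, but not two. Shrinkage destroys this property, and a random change of sign restores it.

## 1 Introduction

Posterior distributions are rarely round, and the cost of Markov chain Monte Carlo usually grows with the ratio of their longest to their shortest length scale. We study this effect for samplers that work in polar coordinates. Let $d\ge2$ and let the target be
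$$\nu(A)=\frac{\int_A\varrho(x)\,dx}{\int_{\mathbb R^d}\varrho(x)\,dx},\qquad A\in\mathcal B(\mathbb R^d).$$
Put $\varrho_1(x)=|x|^{d-1}\varrho(x)$, and let $(R,\Theta,T)$ be uniformly distributed on
$$\{(r,\theta,t)\in(0,\infty)\times\mathbb S^{d-1}\times(0,\infty): t<\varrho_1(r\theta)\}.$$
Then $X=R\Theta$ has law $\nu$. *Polar slice sampling* (Roberts & Rosenthal, 2002) redraws first $T$ and then $(R,\Theta)$ from their conditional laws. *Gibbsian polar slice sampling* (Schär, Habeck & Rudolf, 2023) updates $T$, $\Theta$ and $R$ one after another.

We measure the speed of a $\nu$-invariant kernel $P$ by
$$\operatorname{gap}(P)=1-\|P\|_{L_0^2(\nu)\to L_0^2(\nu)},$$
where $L^2_0(\nu)$ consists of the square-integrable functions with mean zero. Each iteration contracts the $\chi^2$-divergence from $\nu$ by the factor $(1-\operatorname{gap}(P))^2$, whether or not $P$ is reversible.

For rotationally invariant log-concave targets, both samplers have dimension-independent gaps (Rudolf & Schär, 2024; 2026). Since they are built on Euclidean spheres, one might expect the gaps to vanish as the target degenerates towards a needle or a disk. We show that this depends entirely on how the direction is updated. With an exact update there is a lower bound that involves no condition number, and we determine its order. With updates along great circles, the longest axis of a symmetric target drops out of the bound.

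Section 2 fixes the samplers and targets, and Section 3 states the results. Section 4 describes a small modification of the implementable algorithm. Earlier work is covered in Section 5, the extremal examples in Section 6 and open questions in Section 7. The appendices contain the remaining proofs. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Samplers and Targets

We write $P_0$ for the kernel of PSS and $P_1,P_2,P_3$ for the three variants of GPSS in Schär et al. (2023). From $x=r\theta$, each variant draws $t\sim\mathcal U(0,\varrho_1(x))$, moves to a direction $\theta'$ in the *spherical slice* $\{\vartheta:\varrho_1(r\vartheta)>t\}$, and draws the new radius uniformly from $\{s:\varrho_1(s\theta')>t\}$.

### Variant 1

The direction $\theta'$ is uniform on the spherical slice.

### Variant 2

A unit vector $y\perp\theta$ is drawn uniformly. Then $\theta'$ is uniform on the part of the great circle $\omega\mapsto\theta\cos\omega+y\sin\omega$ that lies in the slice.

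### Variant 3

The same circle is cut at a uniform point, which gives a bracket of angles of length $2\pi$ containing $0$. Angles are proposed uniformly from the bracket until one lies in the slice. Each rejected angle replaces the end of the bracket on its side of $0$.

This variant draws the radius by stepping-out and shrinkage. For our targets the radial slices are intervals (see Appendix A), so that draw is exactly uniform.

### Targets

For $1\le m<\infty$, let $\mathcal K_m$ consist of the integrable $\varrho$ that are positive on an open convex set $\Omega$, vanish elsewhere, and have $\varrho^{-1/(d+m)}$ convex on $\Omega$. For $\mathcal K_\infty$ we require $-\log\varrho$ to be convex instead. These are convex measures in the sense of Borell (1975). The classes shrink as $m$ grows, and $\mathcal K_m$ contains all $t$-distributions with $m$ degrees of freedom.

For $h\ge0$ we call $\varrho$ *$h$-centred* if
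$$\varrho(\lambda x)\ge\lambda^h\varrho(x)\qquad\text{for all }x\in\mathbb R^d,\ 0<\lambda\le1. \tag{1}$$
This is the $(d+h)$-unimodality of Olshen & Savage (1970). It covers the following cases.

- A density in $\mathcal K_1$ with a mode at the origin is $0$-centred. This includes all *symmetric* ones, meaning $\varrho(-x)=\varrho(x)$.
- The Gaussian $\mathcal N(\mu,\Sigma)$ is $h$-centred for $h=\sup_x x\cdot\nabla\log\varrho(x)=\mu^T\Sigma^{-1}\mu/4$.
- A log-concave density with mean zero is $d$-centred. Indeed, $\varrho(0)\ge e^{-d}\sup\varrho$ (Fradelizi, 1997), so $\varrho(\lambda x)\ge e^{-d(1-\lambda)}\varrho(x)\ge\lambda^d\varrho(x)$.

Both $\mathcal K_m$ and (1) are preserved by all invertible linear maps, so neither restricts the anisotropy.

## 3 Spectral Gap Estimates

Our first result does not even need an assumption on the position of the origin.

**Theorem 3.1.** *Every $\varrho\in\mathcal K_1$ satisfies $\operatorname{gap}(P_0)\ge c\,d^{-2}$. For every $d$ there is a mean-zero Gaussian with $\operatorname{gap}(P_0)\le C\,d^{-2}$.*

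For GPSS it suffices to study functions $F$ of the direction. Let $\Theta'$ be the result of applying the direction update of variant $i$ to $(R,\Theta,T)$, and set
$$\mathcal E_i(F)=\tfrac12\,\mathbb E\big(F(\Theta')-F(\Theta)\big)^2,\qquad \gamma_i=\inf_F\frac{\mathcal E_i(F)}{\operatorname{Var}F(\Theta)}.$$
In particular,
$$\mathcal E_1(F)=\inf_\phi\mathbb E\big(F(\Theta)-\phi(R,T)\big)^2. \tag{2}$$

**Proposition 3.2.** *For $\varrho\in\mathcal K_1$ and $i=1,2,3$ we have $c\gamma_i\le\operatorname{gap}(P_i)\le\gamma_i$.*

The following is our main result.

**Theorem 3.3.** *Let $m\in[1,\infty]$ and $k=\min\{m,d\}$. Every $h$-centred $\varrho\in\mathcal K_m$ satisfies*
$$\operatorname{gap}(P_1)\ge\frac{c}{(d+h)^2}\,\min\Big\{1,\frac{\sqrt k\,\log(d+h)}{d}\Big\}.$$
*For all $d$ and $m$ there is a $d$-centred $\varrho\in\mathcal K_m$ with mean zero and $\operatorname{gap}(P_1)\le C\sqrt k\,d^{-3}\log d$.*

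Taking infima over all mean-zero log-concave targets, we obtain
$$\inf\operatorname{gap}(P_0)\asymp\frac1{d^2},\qquad \inf\operatorname{gap}(P_1)\asymp\frac{\log d}{d^{5/2}}.$$
Separating radius and direction therefore lowers the worst-case gap by a factor of order $\sqrt d/\log d$. Over the $d$-centred members of $\mathcal K_1$, the factor is $d/\log d$.

For great-circle updates some dependence on the shape remains, but the length of the target along one axis plays no role.

**Theorem 3.4.** *Let $\varrho\in\mathcal K_1$ be symmetric. Suppose that $a,b>0$ and a line $E$ through the origin satisfy*
$$\varrho(x)\ge2^{-d-1}\varrho(0)\ \text{ for }|x|<a,\qquad \mathbb P\big(\operatorname{dist}(X,E)<b\mid\Theta\big)\ge\tfrac12\ \text{ a.s.}$$
*Then*
$$\operatorname{gap}(P_2)\ge c\,\min\Big\{\frac1{d^2},\frac{a^2}{d^3b^2}\Big\}. \tag{3}$$

For the uniform law on a symmetric convex body, $a$ can be the inradius and $b$ the radius of any enclosing *infinite cylinder* around $E$. For $\mathcal N(0,\Sigma)$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, one can take $a^2=d\lambda_d$ and $b^2=2d\lambda_2$. The gap is then at least $c\,d^{-3}\lambda_d/\lambda_2$, however large $\lambda_1$ is.

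The three variants thus react to stretching in three different ways.

**Theorem 3.5.** *Fix a symmetric $\varrho\in\mathcal K_1$ and $1\le j\le d-1$. Take the law of $(AX_1,\dots,AX_j,X_{j+1},\dots,X_d)$ as the target, and let $A\to\infty$. Then:*

1. *$\operatorname{gap}(P_1)$ stays bounded away from zero for every $j$.*
2. *$\operatorname{gap}(P_2)$ stays bounded away from zero if $j=1$, and tends to zero if $j\ge2$.*
3. *$\operatorname{gap}(P_3)$ tends to zero for every $j$.*

## 4 An Alternative Transition Mechanism

For a target with one long axis, the slice typically meets a great circle in two short antipodal arcs. Variant 2 picks either arc with equal probability, whereas shrinkage almost never finds the distant one.

Let $P_3^\pm$ be variant 3 followed, with probability $1/2$, by the Metropolis proposal $x\mapsto-x$. This leaves any target invariant and costs at most one more density evaluation. For symmetric targets the proposal is always accepted.

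**Theorem 4.1.** *Under the assumptions of Theorem 3.4, the bound (3) also holds for $P_3^\pm$, and for $P_3$ restricted to even functions.*

So an implementable, gradient-free sampler has a gap bounded below independently of the longest axis, without knowing the direction or length of that axis.

## 5 Related Work

Roberts & Rosenthal (2002) bound the convergence time of PSS for log-concave targets in terms of an asymmetry parameter, which degenerates under stretching. Rudolf & Schär (2024) prove $\operatorname{gap}(P_0)\ge1/2$ for smooth, rotationally invariant targets that are log-concave along rays. Schär (2023) also treats the asymmetric family $\varrho_1(r\theta)=\exp(-\chi(\theta)r^m)$, whose densities have a pole at the origin.

The closest work on GPSS is Rudolf & Schär (2026). For smooth rotationally invariant targets they prove $\operatorname{gap}(P_3)\ge1/16$ in the log-concave case, and a dimension-independent bound for $t$-like tails with $m>2$. On those targets their bounds are better than ours. They use the comparison of hybrid with ideal slice samplers (Power et al., 2024), in a form that needs a uniform gap on the slices. Without rotational invariance the slices of $\varrho_1$ can be disconnected, and we do not analyse them individually. In practice, anisotropy has been handled by learning an affine transformation (Schär et al., 2024).

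The known bounds for hit-and-run (Lovász & Vempala, 2006; Kook & Vempala, 2026) and for samplers of heavy-tailed convex measures (Chandrasekaran et al., 2009; Milinanni et al., 2026) depend on how well the target is rounded.

Several of our tools come from elsewhere. The reduction to one dimension is the localization lemma of Lovász & Simonovits (1993). Inequalities of the form $|g(x)-g(y)|\le G(x)+G(y)$ are in the spirit of Hajłasz (1996). Obtaining a Poincaré inequality for a chain from a dominated smoothing kernel, without conductance, is close to Andrieu & Power (2026). The view of Gibbs updates as projections goes back at least to Liu et al. (1994). The scale $d/\sqrt k$ in Lemma A.1 is that of the fluctuations of $\log\varrho(X)$ in Fradelizi et al. (2020). The step specific to polar samplers is the treatment of segments that pass close to the origin, which produces the exponent $5/2$ and the logarithm.

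## 6 Examples

### 6.1 Gaussian Needle

We prove the upper bound in Theorem 3.1. Since $P_0f=\mathbb E[\mathbb E[f(X)\mid T]\mid X]$ is self-adjoint and positive semidefinite,
$$\operatorname{gap}(P_0)=\inf_f\frac{\mathbb E\operatorname{Var}(f(X)\mid T)}{\operatorname{Var}f(X)}. \tag{4}$$
Let $X=(N_1,\varepsilon N_2,\dots,\varepsilon N_d)$ with $N$ standard Gaussian, and take $f=\log\varrho_1$. The numerator is at most $\mathbb E(f(X)-\log T)^2=2$.

As $\varepsilon\to0$, the variable $f(X)$ converges in $L^2$, up to an additive constant, to $(d-1)\log|N_1|-|N|^2/2$. This limit has standard deviation at least $(d-1)\pi/\sqrt8-\sqrt{d/2}\ge cd$. ∎

### 6.2 Tilted Cone

We prove the upper bound in Theorem 3.3. In the following example the radius changes by a relative amount of order $1/d$ per step. The threshold essentially prevents $x_1$ from changing sign unless $|x_1|\lesssim(\log d)/d$.

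If $m\le d$, let $\beta=(d-1)/(d+m)$ and $w(s)=(1+\beta s)^{-(d+m)}$. Otherwise let $\beta=0$ and $w(s)=e^{-(d-1)s}$. In both cases $(\log w)'(s)=-(d-1)/(1+\beta s)$.

The function $q(s)=(1+s)^{d-1}w(s)$ has its maximum $1$ at $s=0$, and $|(\log q)'(s)|\le8k|s|$ for $|s|\le1/2$. Hence $e^{-1}\le q\le1$ on $[-s_0,s_0]$, where $s_0=1/(2\sqrt k)$. Shortening one end of this interval gives an open interval $J\supset(-s_0/2,s_0/2)$ with $\int_Jsq(s)\,ds=0$.

For $x=(x_1,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\varepsilon=d^{-3}$, define
$$\varrho(x)=w(x_1)\,\mathbf 1\{x_1\in J,\ |y|<\varepsilon(1+x_1)\}.$$
This density lies in $\mathcal K_m$. It has mean zero because the density of $X_1$ is proportional to $q$ on $J$. It is $d$-centred because $s(\log w)'(s)\le d-1$ on $J$.

Gaps are at most one, so we may assume that $d$ exceeds an absolute constant. Then $\eta=3(\log d)/(d-1)$ satisfies $e\eta\le s_0/4$. Let $\chi$ be the odd function that equals $0$ on $[0,\eta]$, $\log(s/\eta)$ on $[\eta,e\eta]$, and $1$ beyond. Let $Z=X/\Lambda$, with $\Lambda\in(0,1)$, be the point where the ray through $X$ leaves $\Omega$. Put $F(\Theta)=\chi(Z_1)$. Since $F=\pm1$ when $\pm X_1>e\eta$, we have $\operatorname{Var}F\ge c$.

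*$F$ is close to $\chi(X_1)$.* Write $X=(X_1,Y)$ and $|Y|=\varepsilon(1+X_1)V$, where $V^{d-1}$ is uniform on $(0,1)$ and independent of $X_1$. From $Z\in\overline\Omega$ we get $|Y|\le\varepsilon(\Lambda+X_1)$, that is, $1-\Lambda\le(1+X_1)(1-V)$. Therefore
$$|F-\chi(X_1)|\le\min\{1,-\log\Lambda\}\,\mathbf 1\{|X_1|\le e\eta\}\le3(1-V)\,\mathbf 1\{|X_1|\le e\eta\}.$$
It follows that $\mathbb E(F-\chi(X_1))^2\le Cd^{-2}\eta/s_0$.

*$\chi(X_1)$ is close to a function of $(R,T)$.* Let $\phi(R,T)=\chi(R)$ if $T\le R^{d-1}$, and $\phi(R,T)=-\chi(R)$ otherwise. Given $X$, the ratio $T/R^{d-1}$ is uniform on $(0,w(X_1))$. So the sign is that of $X_1$ whenever $X_1>0$. When $X_1<-\eta$, it is wrong with probability $1/w(X_1)\le d^{-3}$. Also $|\chi(R)-\chi(|X_1|)|\le2\varepsilon/\eta$. Hence $\mathbb E(\phi-\chi(X_1))^2\le Cd^{-3}$.

By (2) and Proposition 3.2, $\operatorname{gap}(P_1)\le C\sqrt k\,d^{-3}\log d$. ∎

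### 6.3 Off-Centre Target

The decay $h^{-2}$ in Theorem 3.3 as $h\to\infty$ is also optimal. The density $x_2^h$ on $(0,1)\times(0,\varepsilon)^{d-1}$ is log-concave and $h$-centred. With $Z$ the exit point of the ray as above, take $F=Z_1$ and $\phi=R$. Then $|Z_1-X_1|\le1-X_2/\varepsilon$, which has second moment at most $2/h^2$, and $|R-X_1|\le\varepsilon\sqrt d$. As $X_1$ is uniform on $(0,1)$, we get $\operatorname{gap}(P_1)\le Ch^{-2}$ for small $\varepsilon$.

## 7 Discussion

For centred convex measures, any unbounded dependence of GPSS on the condition number comes from replacing the exact direction update by a one-dimensional one. Neither the polar factorization nor the Gibbsian splitting causes it.

Our bounds count iterations, not density evaluations, and $P_0$ and $P_1$ remain idealized kernels. We do not claim that the power of $d$ in (3) is optimal. The tilted cone is not symmetric, and we do not know whether the worst-case gap of $P_1$ over symmetric log-concave targets is of order $d^{-2}$.

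## A Reduction to One Dimension

Let $\varrho\in\mathcal K_m$, $k=\min\{m,d\}$ and $L=d/\sqrt k$. A *needle* consists of

- a line $x(s)=z+sv$ with $|v|=1$ and $z\perp v$,
- an open interval $I$ with $x(I)\subset\Omega$, and
- a probability density $p(s)\propto\ell(s)^{d-1}\varrho(x(s))$ on $I$, with $\ell$ affine and positive on $I$.

We regard functions on $\Omega$ as functions of $s$. Conditioning a needle on a subinterval gives a needle. The conditional law of $X$ given $\Theta$ is also a needle, with $z=0$ and $\ell(s)=s$.

With $W=\varrho^{-1/(d+1)}$ we have $p^{-1/2}\propto\ell\,(W/\ell)^{(d+1)/2}$. This expression is jointly convex in $(\ell,W)$ and increasing in $W$, so $p^{-1/2}$ is convex. In particular, radial slices are intervals.

Let $H$ be the distribution function of $p$, and set
$$\tau=\log\frac H{1-H},\qquad \sigma=\frac{ds}{d\tau}=\frac{H(1-H)}p.$$
The coordinate $\tau$ maps $I$ onto $\mathbb R$ and has the standard logistic law under $p$. The functions differentiated below are locally Lipschitz, and derivative bounds hold almost everywhere.

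**Lemma A.1.** *On every needle the following hold.*

*(a) $|d\log p/d\tau|\le2$ and $|d\sigma/ds|\le3$. Each $s\in I$ has distance at least $\sigma(s)/3$ from the ends of $I$.*

*(b) If $u$ is affine and positive on $I$, then $|d\log u/d\tau|\le3$. If $0\notin I$, then $|d\log|x|/d\tau|\le3$.*

*(c) $|d\log\varrho/d\tau|\le CL$.*

*Proof.* (a) Let $\psi=p^{-1/2}$ and suppose $\psi'(s)>0$; the case $\psi'(s)<0$ is symmetric. By convexity,
$$1-H(s)\le\int_0^\infty(\psi(s)+\psi'(s)u)^{-2}\,du=\frac1{\psi(s)\psi'(s)}.$$
Thus $\sigma\le\psi/\psi'=2/|(\log p)'|$, which is the first claim. Next,
$$\frac{d\sigma}{ds}=\frac{d\log\sigma}{d\tau}=1-2H-\frac{d\log p}{d\tau}\in[-3,3].$$
The distance to either end is therefore at least $\int_0^\infty\sigma(s)e^{-3u}\,du=\sigma(s)/3$.

(b) The zero of $u$ lies outside $I$, so $|u'/u|\le3/\sigma$ by (a). If $0\notin I$, apply this to $u=|s|$ and use $|d\log|x|/ds|=|s|/(|z|^2+s^2)\le1/|s|$.

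(c) Since $\log\varrho=\log p-(d-1)\log\ell+\text{const}$, it suffices to show $\sigma|\ell'/\ell|\le C/\sqrt k$. Assume $\ell'\ne0$. The function $W_k=\varrho^{-1/(d+k)}$ is convex. Put $\beta=(d-1)/(d+k)\in[1/4,1)$.

Fix $s$ and let $s_u=s+u\ell(s)/\ell'$, so that $\ell(s_u)/\ell(s)=1+u$. By convexity, $W_k(s_u)/W_k(s)\ge1+\beta u$ holds either for all admissible $u>0$ or for all admissible $u<0$. On that side of $s$,
$$\frac{p(s_u)}{p(s)}\le q(u):=(1+u)^{d-1}(1+\beta u)^{-(d+k)}.$$
As $\sigma\le\min\{H,1-H\}/p$, this gives $\sigma|\ell'/\ell|\le\int_{-1}^\infty q$. Now
$$(\log q)'(u)=-\frac{(k+1)\beta u}{(1+u)(1+\beta u)},$$
whose modulus is at least $(k+1)|u|/(4+|u|)^2$. Hence $q(u)\le e^{-(k+1)\Psi(|u|)}$, where
$$\Psi(u)=\int_0^u\frac{t\,dt}{(4+t)^2}=\log(1+u/4)-\frac u{4+u}.$$
On $[0,1]$ we have $\Psi(u)\ge u^2/50$. On $[1,\infty)$ we have $e^{-(k+1)\Psi(u)}\le e^{-(k-1)/50}e^2(1+u/4)^{-2}$. So $\int q\le C/\sqrt k$. ∎

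If $0\in I$, put $\sigma_0=\sigma(0)$. By Lemma A.1, the interval $[-\sigma_0/6,\sigma_0/6]$ lies in $I$, and $\sigma\ge\sigma_0/2$ on it. Consequently, for an absolute constant $C_1$,
$$p(s)\ge\frac{p(0)}2,\qquad\Big|\frac{d\log\varrho}{ds}\Big|\le\frac{C_1L}{\sigma_0}\qquad\text{for }|s|\le\frac{\sigma_0}6. \tag{5}$$
For a function $g$, let $\mu_\pm$ be its conditional means on $I_\pm=I\cap\{\pm s>0\}$. Since $H(0)(1-H(0))=\sigma_0p(0)$,
$$\operatorname{Var}_pg=V_0+\sigma_0p(0)(\mu_+-\mu_-)^2,\qquad V_0:=\sum_\pm\int_{I_\pm}(g-\mu_\pm)^2p. \tag{6}$$

**Lemma A.2.** *Let $0<\delta\le1$. If bounded measurable $g,G$ on a needle satisfy $|g(s)-g(s')|\le G(s)+G(s')$ whenever $|\tau(s)-\tau(s')|\le\delta$, then $\operatorname{Var}_pg\le C\delta^{-2}\,\mathbb E_pG^2$.*

*Proof.* Work in the coordinate $\tau$ and let $\bar g(\tau)=\delta^{-1}\int_0^\delta g(\tau+u)\,du$. Then
$$|\bar g'(\tau)|\le\frac{G(\tau)+G(\tau+\delta)}\delta,\qquad|g(\tau)-\bar g(\tau)|\le G(\tau)+\frac1\delta\int_0^\delta G(\tau+u)\,du.$$
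A shift by at most one changes the logistic density by a factor of at most $e$. Hence $\|\bar g'\|_2\le C\|G\|_2/\delta$ and $\|g-\bar g\|_2\le C\|G\|_2$. The classical Poincaré inequality for the logistic law, $\operatorname{Var}\bar g\le4\|\bar g'\|_2^2$, finishes the proof. ∎

We use the localization lemma in the following form (Lovász & Simonovits, 1993; see also Kannan et al., 1995). *If $\Phi_+,\Phi_-$ are lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals, then there are points $y_0,y_1$ and an affine $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\ell(s)^{d-1}\Phi_\pm((1-s)y_0+sy_1)\,ds>0$ for both signs.* This extends to bounded integrable Borel functions that are continuous almost everywhere. Their lower semicontinuous envelopes are nowhere larger and agree with them almost everywhere.

**Lemma A.3.** *Let $g,G$ be bounded and continuous on $\Omega\setminus\{0\}$. If $\operatorname{Var}_pg\le M\,\mathbb E_pG^2$ on every needle, then $\operatorname{Var}_\nu g\le2M\,\mathbb E_\nu G^2$.*

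*Proof.* Subtract a constant from $g$ so that its positive and negative parts satisfy $\mathbb E_\nu g_+^2=\mathbb E_\nu g_-^2$. Both are then at least $\frac12\operatorname{Var}_\nu g$. If the claim fails, the functions $\Phi_\pm=(g_\pm^2-MG^2)\varrho\mathbf 1_{K\setminus\{0\}}$ have positive integrals for some compact convex $K\subset\Omega$.

Apply the localization lemma. We have $y_0\ne y_1$, because $\Phi_+$ and $\Phi_-$ are never positive at the same point. The part of the segment inside $K$ thus gives a needle with $\min_\pm\mathbb E_pg_\pm^2>M\,\mathbb E_pG^2$. But one of $g_\pm$ is bounded by $|g-\mathbb E_pg|$, so this minimum is at most $\operatorname{Var}_pg$, a contradiction. ∎

Suitable pairs $(g,G)$ come from overlapping measures. Given probability measures $\alpha_x$ and functions $g,\phi$, let $G(x)=\|\phi-g(x)\|_{L^2(\alpha_x)}$. Let the *overlap* $o(x,y)$ be the total mass of $\alpha_x\wedge\alpha_y$. The triangle inequality in $L^2(\alpha_x\wedge\alpha_y)$ gives
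$$\sqrt{o(x,y)}\;|g(x)-g(y)|\le G(x)+G(y). \tag{7}$$

**Lemma A.4.** *Let $Y$ take values in an open subset of a Euclidean space, let $q>0$ be continuous there, and let $T\sim\mathcal U(0,q(Y))$ given $Y$. Suppose that $\operatorname{Var}g(Y)\le M\,\mathbb EG(Y)^2$ for all bounded continuous $g,G$ such that*
$$|g(x)-g(y)|\le G(x)+G(y)\quad\text{whenever}\quad|\log q(x)-\log q(y)|\le2. \tag{8}$$
*Then $\operatorname{Var}f(Y)\le e^2M\,\mathbb E\operatorname{Var}(f(Y)\mid T)$ for all square-integrable $f$.*

*Proof.* Take $\alpha_x=\mathcal U(0,q(x))$, so that $o(x,y)\ge e^{-2}$ for the pairs in (8). For bounded continuous $f,\phi$, inequality (7) and the hypothesis give $\operatorname{Var}f(Y)\le e^2M\,\mathbb E(f(Y)-\phi(T))^2$. Extend this to $L^2$ by density and minimize over $\phi$. ∎

## B Proofs

### Proof of Theorem 3.1

The upper bound is in Section 6.1. Let $g,G$ satisfy (8) with $q=\varrho_1$. By (4) and Lemmas A.3 and A.4, it suffices to show $\operatorname{Var}_pg\le Cd^2\,\mathbb E_pG^2$ on every needle. Put $S=\log\varrho_1=(d-1)\log|x|+\log\varrho$, and let $\varepsilon\le1/48$ be a small absolute constant.

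*Case 1: $0\notin I$.* By Lemma A.1, $S$ is $Cd$-Lipschitz in $\tau$. Apply Lemma A.2 with $\delta=c/d$.

*Case 2: $0\in I$ and $|z|\ge\varepsilon\sigma_0$.* Here $|d\log|x|/d\tau|\le(\sigma_0+3|s|)/|x|\le\varepsilon^{-1}+3$, so the same argument applies.

*Case 3: $0\in I$ and $|z|<\varepsilon\sigma_0$.* Rescale $\mathbb R^d$ so that $\sigma_0=1$. Applying Case 1 to the needles $I_\pm$ gives $V_0\le Cd^2\,\mathbb E_pG^2$.

We have $S'(s)=(d-1)s/(|z|^2+s^2)+(\log\varrho)'(s)$ and $|x(s)|=|x(-s)|$. If $\varepsilon$ is small enough, (5) therefore gives
$$\frac{d-1}4\le sS'(s)\le2(d-1)\qquad\text{for }\varepsilon\le|s|\le8\varepsilon,$$
$$|S(s)-S(-s)|\le\frac{(d-1)\log2}4\qquad\text{for }2\varepsilon\le s\le4\varepsilon.$$
So each $s\in[2\varepsilon,4\varepsilon]$ has a unique partner $s^*\in[-2s,-s/2]$ with $S(s^*)=S(s)$. The map $s\mapsto s^*$ is bi-Lipschitz with absolute constants. By (8),
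$$|\mu_+-\mu_-|\le|g(s)-\mu_+|+|g(s^*)-\mu_-|+G(s)+G(s^*).$$
Square, integrate over $[2\varepsilon,4\varepsilon]$ and use $p\ge p(0)/2$. This yields $p(0)(\mu_+-\mu_-)^2\le C(V_0+\mathbb E_pG^2)$, and (6) completes the proof. ∎

### Proof of Proposition 3.2

We work in the $L^2$ space of $(R,\Theta,T)$. Let $D$ be the operator of the direction update. In each variant, the old and new directions are independent and identically distributed given suitable information:

- In variant 1, condition on $(R,T)$.
- In variant 2, condition also on the great circle.
- In variant 3, condition also on the initial cut and the list of rejected points on the circle. This record has the same likelihood for all starting points in the intersection of the final bracket with the slice, and is impossible for the others. Both directions are therefore uniform on that intersection.

The last argument is due to Neal (2003); see also Hasenpflug et al. (2025). It follows that $D$ is the compression of an orthogonal projection. Hence $D$ is self-adjoint and $0\le D\le\mathrm{Id}$. The form $\mathcal E(u)=\langle(\mathrm{Id}-D)u,u\rangle$ agrees with $\mathcal E_i$ on functions of $\Theta$. In particular, $\gamma_i\le1$.

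For $f\in L_0^2(\nu)$ put $f_1=\mathbb E[f\mid\Theta,T]$ and $F=\mathbb E[f\mid\Theta]$. Then $P_if=\mathbb E[Df_1\mid X]$. If $f=F$, this gives $\langle P_if,f\rangle=\|f\|_2^2-\mathcal E_i(F)$, which proves $\operatorname{gap}(P_i)\le\gamma_i$.

For general $f$, the inequality $D^2\le D$ gives
$$\Delta:=\|f\|_2^2-\|P_if\|_2^2\ge\|f-f_1\|_2^2+\mathcal E(f_1).$$
Given $\Theta$, the law of $R$ is a needle with $p\propto\varrho_1$. By Lemmas A.1(a) and A.2, Lemma A.4 applies to it with $M=C$. Averaging over $\Theta$ gives
$$\|f-F\|_2^2\le C\|f-f_1\|_2^2\le C\Delta.$$
Since $\|f_1-F\|_2\le\|f-F\|_2$, we also get $\mathcal E_i(F)\le2\mathcal E(f_1)+2\|f_1-F\|_2^2\le C\Delta$. Therefore
$$\|f\|_2^2=\|f-F\|_2^2+\|F\|_2^2\le C\Delta/\gamma_i,$$
that is, $\|P_if\|_2^2\le(1-c\gamma_i)\|f\|_2^2$. ∎

If $\varrho$ is symmetric and $f$ is even, then $F$ is even. So the proposition also holds with both sides restricted to even functions.

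### Proof of Theorem 3.3

The upper bound is in Section 6.2. Put $n=d+h$. For $x\in\Omega\setminus\{0\}$, let $\alpha_x$ be the law of
$$\big(e^{-U/n}|x|,\ e^{-1}U'\varrho_1(x)\big),$$
where $U,U'$ are independent and uniform on $(0,1)$. Given bounded continuous functions $F(\theta)$ and $\phi(r,t)$, set $g(x)=F(x/|x|)$ and $G(x)=\|\phi-g(x)\|_{L^2(\alpha_x)}$. Both are bounded and continuous on $\Omega\setminus\{0\}$.

*Step 1: domination.* Draw $(R',T')$ from $\alpha_X$. By (1), we have $T'<\varrho_1(R'\Theta)$. On the set $\{t<\varrho_1(r\theta)\}$, the ratio of the densities of $(R',\Theta,T')$ and $(R,\Theta,T)$ is at most
$$\int_r^{re^{1/n}}\frac{en}r\,ds=en(e^{1/n}-1)\le4.$$
Hence
$$\mathbb E_\nu G^2\le4\,\mathbb E\big(F(\Theta)-\phi(R,T)\big)^2. \tag{9}$$

*Step 2: overlap.* Suppose $|\log|x|-\log|y||\le1/(2n)$. The first marginals of the product measures $\alpha_x,\alpha_y$ have overlap at least $1/2$. The second marginals have overlap
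$$e^{-|\log\varrho_1(x)-\log\varrho_1(y)|}\ge e^{-1/2}e^{-|\log\varrho(x)-\log\varrho(y)|}.$$
By (7), such pairs satisfy
$$|g(x)-g(y)|\le2\,e^{|\log\varrho(x)-\log\varrho(y)|/2}\,\big(G(x)+G(y)\big). \tag{10}$$

*Step 3: needles with $0\notin I$.* Consider two points whose $\tau$-coordinates differ by at most $1/(6n)$. By Lemma A.1(b), inequality (10) applies to them. By Lemma A.1(c) and $L\le n$, its exponential factor is at most $C$. Lemma A.2 gives $\operatorname{Var}_pg\le Cn^2\,\mathbb E_pG^2$.

*Step 4: needles with $0\in I$.* Applying Step 3 to $I_\pm$ gives $V_0\le Cn^2\,\mathbb E_pG^2$. Let
$$\varepsilon=\min\Big\{\frac16,\frac{\log n}{C_1L}\Big\}.$$
For $0<s<\varepsilon\sigma_0$, the points $x(s)$ and $x(-s)$ have equal norm. By (5), their log-densities differ by at most $2\log n$. So (10) gives
$$|\mu_+-\mu_-|\le|g(s)-\mu_+|+|g(-s)-\mu_-|+2n\big(G(s)+G(-s)\big).$$
Square, integrate over $(0,\varepsilon\sigma_0)$ and use $p\ge p(0)/2$ to obtain
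$$\varepsilon\sigma_0p(0)(\mu_+-\mu_-)^2\le C\big(V_0+n^2\,\mathbb E_pG^2\big).$$
By (6), $\operatorname{Var}_pg\le Cn^2\varepsilon^{-1}\,\mathbb E_pG^2$.

*Step 5: conclusion.* Lemma A.3 and (9) yield
$$\operatorname{Var}F(\Theta)\le Cn^2\varepsilon^{-1}\,\mathbb E\big(F(\Theta)-\phi(R,T)\big)^2.$$
By density this holds for all square-integrable $F,\phi$. Thus $\gamma_1\ge c\varepsilon/n^2$ by (2), and Proposition 3.2 finishes the proof. ∎

### Proof of Theorems 3.4 and 4.1

For symmetric targets, $P_2$ and $P_3^\pm$ annihilate odd functions, and $P_3^\pm=P_3$ on even ones. By the even version of Proposition 3.2 and density, it suffices to show that $\mathcal E_i(F)/\operatorname{Var}F(\Theta)$ is at least the right-hand side of (3), for $i=2,3$ and continuous even $F$.

Let $\varepsilon=a/(2d)$, and let $\alpha_x$ be the law of the direction of a uniform point in the ball $B(x,\varepsilon)$. Put $g(x)=F(x/|x|)$ and $G(x)=\|F-g(x)\|_{L^2(\alpha_x)}$.

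*Step 1: arcs in the slice.* For a great circle $\Gamma\ni\theta$, let $Q(r,\theta,t,\Gamma)$ be the expected squared change of $F$ in a direction update along $\Gamma$. With $\Gamma_0$ the circle drawn by the algorithm, $\mathbb E\,Q(R,\Theta,T,\Gamma_0)=2\mathcal E_i(F)$.

Suppose that the shorter arc of $\Gamma$ between $\theta$ and $\theta^*$ lies in the slice. The updates from these two points can then be coupled to agree with probability at least $1/2$. In variant 2 they have the same law. In variant 3, the initial cut misses the arc with probability at least $1/2$. No rejected point lies on the arc, so in that event the two runs coincide. Hence
$$(F(\theta)-F(\theta^*))^2\le4Q(r,\theta,t,\Gamma)+4Q(r,\theta^*,t,\Gamma). \tag{11}$$

*Step 2: domination.* Let $\kappa=1-1/d$ and $W=\varrho^{-1/(d+1)}$. If $u$ is the direction of a point of $B(x,\varepsilon)$, then $||x|u-x|<2\varepsilon$. So $\kappa|x|u=\kappa x+\zeta/d$ for some $\zeta$ with $|\zeta|<a$. As $W(\zeta)\le2W(0)\le2W(x)$, convexity gives $W(\kappa|x|u)\le(1+1/d)W(x)$. Therefore
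$$\varrho_1(\kappa|x|u)\ge\kappa^{d-1}(1+1/d)^{-d-1}\varrho_1(x)\ge\varrho_1(x)/10. \tag{12}$$

Draw $\Theta^*$ from $\alpha_X$, and let $\Gamma$ be the great circle through $\Theta$ and $\Theta^*$. The shorter arc between them is the radial projection of a segment in $B(X,\varepsilon)$. By (12), it lies in the slice with radius $\kappa R$ and threshold $T/10$.

The density of $(\kappa R,\Theta,T/10)$ is at most $20$ times the constant value of the density of $(R,\Theta,T)$. For a fixed radius, the rule that produces $(\Theta^*,\Gamma)$ from $\Theta$ commutes with orthogonal maps. If $\Theta$ were uniform on the sphere, each of $(\Theta,\Gamma)$ and $(\Theta^*,\Gamma)$ would thus be a uniform direction together with a uniform great circle through it.

Both directions lie in the slice. So the laws of $(\kappa R,\Theta,T/10,\Gamma)$ and $(\kappa R,\Theta^*,T/10,\Gamma)$ are each at most $20$ times the law of $(R,\Theta,T,\Gamma_0)$. With (11), this gives
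$$\mathbb E_\nu G^2=\mathbb E\big(F(\Theta)-F(\Theta^*)\big)^2\le C\,\mathcal E_i(F). \tag{13}$$

*Step 3: overlap.* Let $x'=\lambda x+\zeta$ with $|\log\lambda|\le1/d$ and $|\zeta|\le\varepsilon/(2\sqrt d)$. The measures $\alpha_x$ and $\alpha_{x'}$ are the radial projections of the uniform laws on $B(\lambda x,\lambda\varepsilon)$ and $B(x',\varepsilon)$. The concentric balls of radius $\varepsilon'=\min\{1,\lambda\}\varepsilon$ fill at least a fraction $1/e$ of these.

Their centres are at most $\varepsilon'/\sqrt d$ apart. They therefore share at least half their volume, because a coordinate of a uniform point in the unit ball has density at most $\sqrt d/2$. Hence $o(x,x')\ge1/(2e)$.

*Step 4: localization.* Take $E$ as the first coordinate axis and write $x=(x_1,y)$. Let $\nu'$ be $\nu$ conditioned on the convex set $\Omega'=\Omega\cap\{x_1>0,\ |y|<b\}$.

On a needle of $\nu'$, apply Lemma A.1(b) to $x_1$ and to $b-\langle y,u\rangle$ for unit vectors $u$. This gives $|d\log x_1/d\tau|\le3$ and $|dy/d\tau|\le6b$. Let $x,x'$ be points of the needle whose $\tau$-coordinates differ by at most
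$$\delta=\min\Big\{\frac1{3d},\frac{\varepsilon}{24\,b\sqrt d}\Big\}.$$
Then $\lambda=x_1'/x_1$ satisfies $|\log\lambda|\le3\delta$ and $|x'-\lambda x|=|y'-\lambda y|\le12b\delta$. So Step 3 applies. By (7) and Lemmas A.2 and A.3,
$$\operatorname{Var}_{\nu'}g\le C\delta^{-2}\,\mathbb E_{\nu'}G^2.$$

Finally, $g$ is even and constant on rays, and almost every ray has at least half its conditional mass in $\{|y|<b\}$. Together with (13), this gives
$$\operatorname{Var}_\nu g\le4\int_{\Omega'}(g-\mathbb E_{\nu'}g)^2\,d\nu\le C\delta^{-2}\,\mathbb E_\nu G^2\le C\delta^{-2}\,\mathcal E_i(F).$$
Since $\delta^2\ge c\min\{d^{-2},a^2/(d^3b^2)\}$, both theorems follow. ∎

### Proof of Theorem 3.5

The stretched targets are $0$-centred members of $\mathcal K_1$, so the first claim follows from Theorem 3.3.

Let $E$ be the first axis. The unstretched target satisfies the hypotheses of Theorem 3.4 for some $a,b$. Indeed, $\varrho$ is continuous and positive at $0$. The convex set $\{\varrho\ge2^{-d-1}\varrho(0)\}$ has interior points and finite volume, so it is bounded. Convexity then gives $\varrho(x)=O(|x|^{-d-1})$, and thus $\mathbb P(R\ge b\mid\Theta)\to0$ uniformly as $b\to\infty$. Stretching along $E$ preserves both hypotheses with the same $a,b$. This settles $P_2$ for $j=1$.

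For the remaining claims we use $\operatorname{gap}(P_i)\le\gamma_i$. As $A\to\infty$, the direction $\Theta$ converges in law to that of $(X_1,\dots,X_j,0,\dots,0)$. Write the new direction as $\Theta'=\Theta\cos\omega+Y\sin\omega$. It has the same law as $\Theta$, so $\Theta_d$ and $\Theta_d'$ both tend to zero in probability. Hence so does $Y_d\sin\omega$. The limit law of $Y_d$ is that of a coordinate of a uniform point on $\mathbb S^{d-2}$, which has no atom at zero. Therefore $\sin\omega\to0$ in probability.

If $j\ge2$, take $F(\theta)=\theta_1^2$. Its variance has a positive limit, while $\mathcal E_i(F)\to0$ for $i=2,3$.

If $j=1$ and $i=3$, take $F(\theta)=\theta_1$, whose variance tends to one. Let $0<\eta<\pi/2$. An angle within $\eta$ of $\pm\pi$ can be proposed only while the bracket is longer than $\pi/2$, and then with probability at most $8\eta/\pi$ per proposal. A proposal in the middle half of the bracket either ends the procedure or reduces the bracket to at most $3/4$ of its length. Since $(3/4)^5<1/4$, on average at most ten proposals are made from brackets longer than $\pi/2$. So
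$$\mathbb P\big(\big||\omega|-\pi\big|<\eta\big)\le C\eta$$
uniformly in $A$. Together with $\sin\omega\to0$, this gives $\cos\omega\to1$ in probability, and hence $\mathcal E_3(F)\to0$. ∎
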